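# Almost Lossless Universal Coding on Countably Infinite Alphabets: Optimal Redundancy and the Distortion Trade-Off for Regular Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Piantanida proved that the finite-entropy memoryless sources on a countably infinite alphabet admit a common coding scheme whose Hamming distortion vanishes for each source, and whose expected length exceeds the block entropy by $o(n)$ bits uniformly in the source. Their construction needs an excess that grows faster than $\log n$. We show that an excess of $\Delta_n$ bits is feasible if and only if $\Delta_n\to\infty$. For $\Delta_n=o(n)$, the guarantee extends to stationary Markov sources of order $r_n$ with finite marginal entropy if and only if, in addition, $r_n=o(\log n)$.

We then determine the cost in distortion on families with a monotone envelope whose counting function is regularly varying of index less than one. If such a family has lossless minimax redundancy $R_n$, the least worst-case expected number of wrong letters is $((R_n-\Delta_n)_++o(R_n))/\log n$. This value is attained while the redundancy guarantee holds for all finite-entropy memoryless sources. For sources on $\{1,\dots,k\}$ and a divergent $\Delta_n=o(\log n)$, it tends to $(k-1)/2$.

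**Keywords:** universal source coding, infinite alphabets, almost lossless coding, envelope families, covering codes.

## I. Introduction

No lossless code is universal for all finite-entropy memoryless sources on a countably infinite alphabet [2], [3]. One response is to restrict the sources, for example by an envelope on the letter probabilities [4]–[7]. Another, inspired by Han's weak variable-length coding [8], is to tolerate errors. Silva and Piantanida [1, Th. 4] showed that the worst-case redundancy per letter can vanish over the whole class if the Hamming distortion is only required to vanish source by source.

Their encoder quantizes each letter to one of $k_n$ cells and compresses the result losslessly. This costs up to $\frac{k_n-1}{2}\log n+O(1)$ excess bits, and vanishing distortion forces $k_n\to\infty$. The theorem therefore leaves three questions open. How small can the redundancy be? How much memory can the sources have? How much distortion does a given redundancy force?

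Related work treats other criteria. At a fixed positive distortion, redundancy is studied for envelope families in [9], for unknown finite-alphabet sources in [10], and for a known source in [11]. Block errors for a known source are treated in [12]. Closest to the third question, Beirami and Fekri [13, Th. 1] show that a block error probability $O(1/n)$ lowers the redundancy of a regular parametric family by only $O(1)$ bits. We know of no earlier answer to these questions under the criterion of [1].

### A. Contributions

Theorem 1 shows that every divergent redundancy budget is feasible for the full class in [1], and that no other budget is. Its length bound holds for every individual sequence. Theorem 2 extends feasibility to Markov sources with finite marginal entropy and finds the exact limit on their order. Theorem 3 gives the first-order trade-off on regular envelope families (Definition 2): each wrong letter is worth $\log n$ bits.

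The construction pays for the description of a letter, and of its count, by corrupting a few occurrences of that letter. It builds on the classical covering of type classes [14], [15]. To obtain sharp constants for heavy tails, we also adapt the idea of correcting the bias of the empirical entropy by polynomial approximation [16], [17].

### B. Organization of the Paper

Section II fixes the setting. Sections III and IV state the results on redundancy and on distortion, and Section V discusses their scope. Section VI contains the proofs, apart from two analytic lemmas proved in the Appendix.

### C. Basic Notation

The alphabet is $\mathcal X=\{1,2,\dots\}$, and $\mathcal P_H$ is the set of distributions on $\mathcal X$ with finite entropy. We write $\log=\log_2$, $z_+=\max\{z,0\}$ and $\log^+z=(\log z)_+$. The weights $\omega(j)=1/(j(j+1))$, $j\ge1$, sum to one.

The *type* $m=(m_a)_a$ of a word $x^n$ is its vector of letter counts, and $T_m$ is the set of words of type $m$. We write $K$ for the number of distinct letters, $a_*$ for the smallest most frequent letter, and $m_*$ for its count. The type of the random block $X^n$ is $N$. With $\hat L(m)=\sum_a m_a\log(n/m_a)$, every distribution $\mu$ and every $x^n\in T_m$ satisfy
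$$\log|T_m|\le \hat L(m)\le-\log\mu^n(x^n).\tag{1}$$

## II. Preliminaries

A *code* is a deterministic encoder from $\mathcal X^n$ to a prefix-free set of binary strings, together with a decoder into $\mathcal X^n$. A *scheme* has one code for each $n$. Let $\ell_n(x^n)$ be the codeword length and $\hat X^n$ the reproduction. The distortion and the total redundancy are
$$d_n(\mu)=\frac1n\sum_{i=1}^n\mathbb P(X_i\ne\hat X_i),\qquad \rho_n(\mu)=\mathbb E\,\ell_n(X^n)-nH(\mu).$$

**Definition 1.** A scheme is *$(\Delta_n)$-universal* if $d_n(\mu)\to0$ for every $\mu\in\mathcal P_H$, and $\sup_{\mu\in\mathcal P_H}\rho_n(\mu)\le\Delta_n$ for all large $n$.

Theorem 4 of [1] states that such a scheme exists for some $\Delta_n=o(n)$. Its proof covers the budgets with $\Delta_n/\log n\to\infty$.

For $f:\mathcal X\to[0,1]$, the envelope family and its lossless minimax redundancy are
$$\Lambda_f=\{\mu:\mu(a)\le f(a)\text{ for all }a\},\qquad R_n=\inf_Q\sup_{\mu\in\Lambda_f}D(\mu^n\|Q).$$

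**Definition 2** (cf. [7]). The envelope $f$ is *regular*, with index $\gamma\in[0,1)$, if it is non-increasing, $1<\sum_af(a)<\infty$, and the counting function $\nu(t)=|\{a:f(a)\ge1/t\}|$ satisfies $\nu(vt)/\nu(t)\to v^\gamma$ as $t\to\infty$ for every $v>0$.

Finite alphabets and exponential envelopes have index $0$. A power law $a^{-\alpha}$ with $\alpha>1$ has index $1/\alpha$.

## III. Optimal Redundancy of Almost Lossless Universal Coding

Put $s_a=16+\lceil4\log(a+1)\rceil$.

**Theorem 1 (Feasible redundancies).** *A $(\Delta_n)$-universal scheme exists if and only if $\Delta_n\to\infty$. In that case it can be chosen so that, for all large $n$,*
$$\ell_n(x^n)\le\log|T_m|+\Delta_n\quad\text{for every type $m$ and every }x^n\in T_m,\tag{2}$$
*and so that every distribution $\mu$ on $\mathcal X$, with $p=\max_a\mu(a)$, satisfies*
$$d_n(\mu)\le\sum_a\min\Big\{\mu(a),\frac{s_a}n\Big\}+2e^{-np^2/8}\qquad\text{for }n\ge n_0(\mu).\tag{3}$$

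See Section VI-B for the proof. The bound (3) tends to zero even if $H(\mu)=\infty$. It is $O(1/n)$ for every finitely supported source, however slowly $\Delta_n$ grows.

Next, let $\mathcal M_r$ be the class of stationary Markov sources of order $r$ on $\mathcal X$ with $H(X_1)<\infty$, so that $\mathcal M_0$ is the class in [1]. For a source $P$ with entropy rate $\bar H$, set $\rho_n(P)=\mathbb E\,\ell_n-n\bar H$.

**Theorem 2 (Sources with memory).** *Let $\Delta_n=o(n)$ and let $r_n\ge0$ be integers. The following are equivalent.*

1. *Some scheme has $\sup_{P\in\mathcal M_{r_n}}\rho_n(P)\le\Delta_n$ for all large $n$, and $d_n(P)\to0$ for every $P\in\bigcup_r\mathcal M_r$.*
2. *$\Delta_n\to\infty$ and $r_n=o(\log n)$.*

*When they hold, the scheme can be chosen to have vanishing distortion also on every stationary ergodic source with $H(X_1)<\infty$ and $\bar H>0$.*

This is proved in Section VI-C.

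## IV. The Redundancy–Distortion Trade-Off for Regular Envelope Families

**Theorem 3 (Optimal distortion).** *Let $\Delta_n\to\infty$ and let $f$ be a regular envelope.*

*i) Every scheme with $\sup_{\mu\in\Lambda_f}\rho_n(\mu)\le\Delta_n$ for all large $n$ satisfies*
$$\sup_{\mu\in\Lambda_f}d_n(\mu)\ \ge\ \frac{(R_n-\Delta_n)_+-o(R_n)}{n\log n}.$$

*ii) There is a $(\Delta_n)$-universal scheme that satisfies (3) and*
$$\sup_{\mu\in\Lambda_f}d_n(\mu)\ \le\ \frac{(R_n-\Delta_n)_++o(R_n)}{n\log n}.$$
*One scheme can achieve this for all members of any prescribed countable set of regular envelopes.*

The proof occupies Section VI-D. The converse constrains the redundancy only on $\Lambda_f$, whereas the scheme controls it on all of $\mathcal P_H$. The wider guarantee is therefore free to first order.

Let $E_n$ denote the optimal value of $n\sup_{\Lambda_f}d_n$, the worst-case expected number of wrong letters. Lemma 3 below evaluates $R_n$ and gives three examples. In each, $\Delta_n\to\infty$ and $\sum_a f(a)>1$.

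1. *Finite alphabets.* For the sources on $\{1,\dots,k\}$ and $\Delta_n=o(\log n)$, we have $E_n\to(k-1)/2$. One scheme attains this for every $k\ge2$. The usual $\frac12\log n$ bits per parameter are replaced by half an error per parameter.

2. *Exponential envelopes.* For $f(a)=\min\{1,Ce^{-\alpha a}\}$ and $\Delta_n=o(\log^2n)$, we have $E_n\sim(\ln n)/(4\alpha)$.

3. *Power laws.* For $f(a)=\min\{1,Ca^{-\alpha}\}$ with $\alpha>1$, and $\Delta_n=o(n^{1/\alpha})$, we have $E_n\sim R_n/\log n\asymp n^{1/\alpha}/\log n$.

For comparison, take $\Delta_n=\log^2n$ in the last example. The guarantee of [1] allows $k_n=O(\log n)$ cells, which leaves a worst-case distortion of order at least $(\log n)^{1-\alpha}$. The optimal distortion has order $n^{1/\alpha-1}/\log n$.

## V. Summary and Concluding Remarks

We have characterized the feasible redundancies and Markov orders in almost lossless universal coding, and found the first-order distortion cost on regular envelope families.

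As in [1], redundancy is measured against the entropy and not against the rate-distortion function. This is what allows errors to pay for universality. Theorem 3 does not cover envelopes of index one, and for $\Delta_n\ge R_n$ it says only that $E_n=o(R_n/\log n)$. The codes come from existence arguments, and we make no claim about their computational cost.

## VI. Proofs of the Main Results

We use the following consequence of Kraft's inequality throughout. For any sub-probability $W$ on $\mathcal X^n$, there is a prefix-free codebook with a one-bit *escape* codeword, decoded as $(1,\dots,1)$, and a codeword of length at most $2-\log W(y)$ for each $y$ with $W(y)>0$. We call it the codebook of $W$.

### A. Two Covering Lemmas

**Lemma 1.** *Let $m$ be a type, and let $0\le t_a\le m_a$, for $a\ne a_*$, be integers with sum $t$. Put $B=(m_*+t)!/(m_*!\prod_at_a!)$. Then*
$$\prod_a\binom{m_*+t_a}{t_a}\le B\le n^t,$$
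*and some set of at most $|T_m|(1+\ln B)/B$ words covers $T_m$ within Hamming distance $t$.*

*Proof.* The lower bound on $B$ follows by writing it as a product of binomial coefficients. The upper bound follows from $m_*+t\le n$.

Join $x\in T_m$ to each word obtained by changing $t_a$ occurrences of every $a\neq a_*$ into $a_*$. These words form a type class $T'$. Each $x$ has $A=\prod_a\binom{m_a}{t_a}$ neighbors and each word of $T'$ has $B$ neighbors, so $|T'|=|T_m|A/B$.

Select the words of $T'$ independently with probability $\min\{1,(\ln B)/A\}$. On average, at most $|T_m|(\ln B)/B$ words are selected, and at most $|T_m|/B$ words of $T_m$ have no selected neighbor. Add one neighbor for each of the latter. ∎

Define $t^*(m)=\sum_{a\ne a_*}\min\{m_a,s_a\}$.

**Lemma 2.** *There is a sub-probability $W_0$ on $\mathcal X^n$ such that every word, of any type $m$, is within distance $t^*(m)$ of some $y$ with*
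$$-\log W_0(y)\le\log|T_m|-(K-1)\log(m_*+1)+2\log(a_*+1)+3.$$

*Proof.* Let $S=\{a\ne a_*:m_a>s_a\}$. Merge the other $K-1-|S|$ letters into $a_*$, one at a time. Each merge divides the size of the type class by a binomial coefficient that is at least $m_*+1$. The resulting *reduced* type $\tilde m$ has the same $a_*$ and $S$, and $\tilde m_*\ge m_*$.

Give each reduced type the weight $e^{-1}\omega(a_*)\prod_{a\in S}\omega(a)\omega(m_a)$. A reduced type is determined by $a_*$, $S$ and $(m_a)_{a\in S}$. Hence the weights sum to at most $e^{-1}\prod_a(1+\omega(a))\le1$.

Apply Lemma 1 to $\tilde m$ with $t_a=s_a$ for $a\in S$, and spread the weight of $\tilde m$ uniformly over the cover. Summing over reduced types defines $W_0$. Merging and covering together change at most $t^*(m)$ positions.

For $a\in S$ we have $\tilde m_*>s_a$, and therefore
$$\binom{\tilde m_*+s_a}{s_a}=\prod_{i=1}^{s_a}\frac{\tilde m_*+i}{i}\ge\frac{(\tilde m_*+1)^6}{720}\,2^{s_a-6}\ge(\tilde m_*+1)^6(a+1)^4.$$
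It follows that $\sqrt B\ge\prod_{a\in S}\frac{m_*+1}{\omega(a)\omega(m_a)}$. Since $1+\ln B\le2\sqrt B$, the cover has at most $2|T_{\tilde m}|/\sqrt B$ words. Each of them thus satisfies
$$W_0(y)\ge\frac{\omega(a_*)(m_*+1)^{|S|}}{2e|T_{\tilde m}|}\ge\frac{\omega(a_*)(m_*+1)^{K-1}}{2e|T_m|}.\qquad∎$$

### B. Theorem 1

*1) Achievability.* Call a type *good* if $a_*\le\Delta_n$ and $m_*\ge n/\log n$. Use the codebook of $W_0$. On good types send the word given by Lemma 2, and otherwise send the escape. For large $n$ we have $2\log(\Delta_n+1)+5\le\Delta_n$. This gives (2), and (1) then gives $\rho_n\le\Delta_n$ on $\mathcal P_H$.

Let $b$ be a letter with $\mu(b)=p$. Suppose that $\mu\{a>\Delta_n\}\le p/2$ and $\log n\ge2/p$. If $N$ is not good, then $\sum_{a>\Delta_n}N_a\ge N_b$ or $N_b<np/2$. Hoeffding's inequality yields
$$\mathbb P(N\text{ is not good})\le2e^{-np^2/8}.\tag{4}$$
Also $\mathbb E\,t^*(N)\le\sum_a\min\{n\mu(a),s_a\}$. This proves (3), whose right side tends to zero by dominated convergence.

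*2) Converse.* Suppose that $\Delta_n\le C$ for a positive integer $C$ and infinitely many $n$. For large such $n$, the point masses $\delta_a$ force every constant word to have a codeword of length at most $C$. There are at most $2^C$ such codewords, so two of the first $2^C+1$ constant words share a reproduction. Hence $\sum_{a\le2^C+1}d_n(\delta_a)\ge1$ infinitely often, which contradicts pointwise convergence. ∎

### C. Theorem 2

*1) The length budget.* Write $r=r_n$ and define
$$\hat L_r(x^n)=\min_\Gamma\sum_{i>r}-\log\Gamma(x_i\mid x_{i-r}^{i-1}),$$
where $\Gamma$ ranges over transition kernels. Then $\mathbb E\hat L_r\le n\bar H$ on $\mathcal M_r$. We claim that if $r=o(\log n)$, every stationary ergodic source $P$ with marginal $\mu\in\mathcal P_H$ satisfies
$$\mathbb P\big(\hat L_r(X^n)\le n(\bar H-\eta)\big)\to0\quad\text{for all }\eta>0.\tag{5}$$

Let $G$ be the set of $r$-blocks of probability at least $n^{-1/2}$. Then $|G|\le\sqrt n$, and Markov's inequality gives $\mathbb P(X_1^r\notin G)\le2rH(\mu)/\log n\to0$.

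Fix $k$, put $Y_i=\min\{X_i,k\}$, and define a sequential probability $Q$ as follows. If $i>r$ and the context $X_{i-r}^{i-1}$ lies in $G$, predict $Y_i$ by Laplace's rule within that context, and then predict $X_i$ by $\mu(\cdot\mid Y_i)$. Otherwise predict $X_i$ by $\mu$.

In each context, Laplace's rule exceeds the empirical entropy by at most $k\log(n+1)$ bits in total. Merging letters does not increase empirical entropy. Hence
$$-\log Q(X^n)\le\hat L_r(X^n)+k\sqrt n\log(n+1)+U,$$
where $U$ is the sum of $-\log\mu(X_i)$ over those $i$ for which $i\le r$, or the context is outside $G$, or $X_i\ge k$. Since $-\log\mu(X_1)$ is integrable,
$$\limsup_n\mathbb EU/n\le\sum_{a\ge k}\mu(a)\log(1/\mu(a)).$$

On the other hand, $Q(X^n)\le2^{\sqrt n}P(X^n)$ with probability at least $1-2^{-\sqrt n}$. The Shannon–McMillan–Breiman theorem for countable alphabets with $H(X_1)<\infty$ [18] gives $-\frac1n\log P(X^n)\to\bar H$ almost surely. Applying Markov's inequality to $U$ and letting $k\to\infty$ proves (5).

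*2) Achievability.* Fix a strictly positive probability on the nonempty finite words. Let $W_{\rm per}$ be the law of the first $n$ letters of the periodic repetition of such a random word.

For $k\ge2$, put $n_k=\lfloor(1-1/k)n\rfloor$. For each $z\in\{1,\dots,k\}^{n_k}$, let $W^{(k)}$ give weight $2^{-\mathrm{LZ}(z)}$ to $z$ padded with ones. Here LZ is the Lempel–Ziv code length [19], whose value per letter converges almost surely to the entropy rate for stationary ergodic finite-alphabet sources.

Use the codebook of $\frac12W_{\rm per}+\frac12\sum_{k\ge2}\omega(k)W^{(k)}$. Among the codewords of length at most $\hat L_r(x^n)+\Delta_n$, send one whose reproduction is closest to $x^n$. The escape is available for large $n$, so the redundancy bound holds.

Let $P$ be stationary ergodic with $H(X_1)<\infty$ and $\bar H>0$. The process $Y$ has entropy rate at most $\bar H$. Thus the padded word $Y^{n_k}$ almost surely has a codeword of length at most $(1-1/k)n\bar H+o(n)$. By (5), this codeword is available with probability tending to one. Hence $\limsup_n d_n(P)\le1/k+\mathbb P(X_1>k)$ for every $k$.

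An ergodic source in $\bigcup_j\mathcal M_j$ with $\bar H=0$ has deterministic transitions and is recurrent, so it runs through a finite cycle. Through $W_{\rm per}$, its blocks have codewords of bounded length. They are reproduced exactly once $\Delta_n$ is large.

Finally, every source in $\bigcup_j\mathcal M_j$ is a countable mixture of ergodic Markov sources, one for each recurrent class. These have finite marginal entropy by concavity. Distortion is linear in the source, so dominated convergence completes the argument.

*3) Converse.* Theorem 1 forces $\Delta_n\to\infty$. Suppose that $r_n\ge\eta\log n$ along a subsequence, with $\eta>0$. Put $r=\lceil\eta\log n\rceil$, fix $k$ with $k^\eta\ge8$, and let $X^n$ be uniform on $\{1,\dots,k\}^n$.

Let $\mathcal A$ be the set of words whose $n$ cyclic $r$-blocks are distinct. For $r\le n/2$, two given cyclic blocks coincide with probability $k^{-r}\le n^{-3}$. Hence $\mathbb P(\mathcal A)\ge1-1/n$.

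The periodic extension of a word in $\mathcal A$, with a uniform phase, belongs to $\mathcal M_r\subset\mathcal M_{r_n}$ and has entropy rate zero. So $\ell_n$ averages at most $\Delta_n$ over each cyclic orbit in $\mathcal A$. It follows that $\mathbb P(\ell_n\le2\Delta_n)\ge\frac12-\frac1n$.

There are at most $2^{2\Delta_n}=e^{o(n)}$ codewords of such length. By Hoeffding's inequality, each of their reproductions is within distance $n/4$ of $X^n$ with probability at most $e^{-n/8}$. Thus $d_n\ge\frac18-o(1)$ along the subsequence for one fixed memoryless source, a contradiction. ∎

### D. Theorem 3

*1) Preliminaries.* Fix $\gamma<\gamma'<\beta<1$. Put $w(\lambda)=\min\{1,\lambda^\beta\}$ and $V(t)=\sum_aw(tf(a))$. Potter's bound [20, Th. 1.5.6] states that $\nu(vt)\le2v^{\gamma'}\nu(t)$ for all large $t$ and all $v\ge1$. Therefore
$$V(t)=\int_0^1\nu(tu^{-1/\beta})\,du=O(\nu(t)),\qquad \frac{V(n\log n)}{\log n}=o(\nu(n)).\tag{6}$$
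In particular $\sum_af(a)^\beta<\infty$, so $\Lambda_f\subset\mathcal P_H$. By monotonicity,
$$f(a)=O(a^{-1/\beta})\quad\text{for every }\beta\in(\gamma,1).\tag{7}$$

Let $\Sigma_n=\sum_{x^n}\sup_{\mu\in\Lambda_f}\mu^n(x^n)$ be the Shtarkov sum. The next two lemmas are proved in the Appendix. The first collects facts that are essentially known [6], [7].

**Lemma 3.** *For a regular envelope, $\nu(n)+\log n=O(R_n)$. If $\gamma=0$, then $\nu(n)=o(R_n)$ and $\log\Sigma_n\sim R_n$. If the support has $k<\infty$ letters, then $R_n=\frac{k-1}2\log n+O(1)$. Otherwise*
$$R_n=\tfrac12\sum_a\log^+(nf(a))+O(\nu(n)+\log n).$$

For power laws, the bias of $\hat L$ can have the same order as $R_n$. The second lemma removes most of this bias without overshooting the entropy of any source by more than a constant.

**Lemma 4.** *For $\beta\in(0,1)$ and $\varepsilon>0$, there are a constant $C_0$ and a bounded function $c$ on $\{0,1,\dots\}$, with $c(0)=0$, such that $L(m)=\hat L(m)+\sum_ac(m_a)$ satisfies*
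$$-C_0\le nH(\mu)-\mathbb EL(N)\le C_0+\varepsilon\sum_aw(n\mu(a))$$
*for all $n\ge2$ and all $\mu\in\mathcal P_H$.*

*2) Converse.* As in Fano's inequality, we complete the lossy description to a lossless one. Put $\tau=n\log n$, $v(a)=\min\{1/\tau,f(a)\}$ and $\sigma=\sum_av(a)$. Define
$$Q(x^n)=\sum_z2^{-|z|}\prod_{i=1}^n\frac{\mathbf 1\{x_i=y_i(z)\}+v(x_i)}{1+\sigma},$$
where $z$ ranges over the codewords and $y(z)$ is the reproduction. This is a sub-probability. Keeping only the codeword of $x^n$ gives
$$-\log Q(x^n)\le\ell_n(x^n)+n\sigma\log e+\sum_{i:\,x_i\ne\hat x_i}\Big(\log\tau+\log^+\frac1{\tau f(x_i)}\Big).$$

We have $\sigma\le V(\tau)/\tau$ and $\lambda\log^+(1/\lambda)=O(w(\lambda))$. Hence, uniformly on $\Lambda_f$,
$$D(\mu^n\|Q)\le\rho_n(\mu)+nd_n(\mu)\log\tau+O(nV(\tau)/\tau).$$
The supremum of the left side is at least $R_n$. The last term is $o(R_n)$ by (6) and Lemma 3, and $\log\tau\sim\log n$. This proves i).

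*3) Achievability: the code.* Fix $\varepsilon>0$, take $c$, $C_0$ and $L$ from Lemma 4, and write $\|c\|=\sup|c|$. For a sub-probability $q$ on types, to be chosen later, put
$$Z(m)=\log\frac{|T_m|}{q(m)}-L(m),\qquad u(m)=\frac{(Z(m)-\Delta_n+C_0+4)_+}{\kappa_n}.$$
Here
$$\kappa_n=\log\frac{n}{3\bar s(1+\ln n)\log n}\sim\log n,\qquad \bar s=\max_{a\le n^{\log n}}s_a=O(\log^2n).$$
Call a type *very good* if it is good in the sense of Section VI-B and contains no letter above $n^{\log n}$. For all large $n$, we construct a code with three properties.

- (a) On every $T_m$, the average length is at most $L(m)+\Delta_n-C_0$.
- (b) On every good type, there are at most $t^*(m)$ errors.
- (c) On every very good type, the average number of errors is at most $u(m)+1/n$.

For each $m$ and each integer $0\le t\le t^*(m)$, write $t=\sum_{a\ne a_*}t_a$ with $0\le t_a\le\min\{m_a,s_a\}$. Spread the weight $q(m)\omega(t+1)$ uniformly over the cover from Lemma 1. These weights add up to a sub-probability $W_1$. We use the codebook of $(W_0+W_1)/2$, and the encoder has three options.

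*Escape.* Every $a\ne a_*$ that occurs has $1\le m_a\le n/2$, so $m_a\log(n/m_a)\ge\log n$ by concavity when $n\ge4$. Thus $L(m)\ge(K-1)\log n-K\|c\|\ge-\|c\|$ for large $n$. The escape then satisfies (a). Use it on the types that are not good.

*Default.* On a good type and for large $n$, we have $\log(m_*+1)\ge\|c\|$. The word from Lemma 2 then has a codeword of length at most $L(m)+\|c\|+2\log(\Delta_n+1)+6$. This satisfies (a) and (b) for large $n$.

*Radius $t$.* On a very good type, Lemma 1 gives $(m_*/\bar s)^t\le B\le n^t$. Also $1+t\ln n\le(1+\ln n)^t$ and $1/\omega(t+1)\le2\cdot3^t$. So every word of $T_m$ can be sent with at most $t$ errors and with length at most
$$\log\frac{|T_m|}{q(m)}+4-t\kappa_n=L(m)+Z(m)+4-t\kappa_n.\tag{8}$$

Suppose that $m$ is very good and $u=u(m)\le t^*(m)$. Use radius $\lceil u\rceil$ on $\lceil(u-\lfloor u\rfloor)|T_m|\rceil$ words of $T_m$, and radius $\lfloor u\rfloor$ on the others. The average radius lies in $[u,u+1/n]$, because $|T_m|\ge n$ whenever $t^*(m)\ge1$. With (8), this gives (a)–(c).

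Use the default on all remaining good types. Those that are very good have $t^*(m)<u(m)$, so (c) holds for them too.

Every memoryless source is uniform on each type class. Thus (a) and Lemma 4 give $\rho_n\le\Delta_n$ on all of $\mathcal P_H$, and (b) gives (3).

On $\Lambda_f$, the tails are uniformly small and $\max_a\mu(a)$ is bounded away from zero. By (4) and (7), the probability that $N$ is not very good is $o(1/n)$ uniformly. Property (c) and Lemma 3 now give, uniformly on $\Lambda_f$,
$$n\log n\;d_n(\mu)\le(R_n-\Delta_n)_++(1+o(1))\,\mathbb E(Z(N)-R_n)_++o(R_n).\tag{9}$$
We next choose $q$ so that
$$\sup_{\mu\in\Lambda_f}\mathbb E(Z(N)-R_n)_+\le\varepsilon V(n)+o(R_n).\tag{10}$$
In the next two steps, implied constants may depend on $f$, $\beta$ and $\varepsilon$, but not on $\mu$.

*4) Choice of $q$ for $\gamma=0$.* Take $q(m)=\sup_{\mu\in\Lambda_f}\mu^n(T_m)/\Sigma_n$. Then
$$Z(N)\le\log\Sigma_n+\big[-\log\mu^n(X^n)-\hat L(N)\big]+\|c\|K.$$
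The last two terms are nonnegative. By Lemma 4 and $\mathbb EK\le V(n)$, their means are $O(V(n))=o(R_n)$. Since $\log\Sigma_n\sim R_n$, (10) follows.

*5) Choice of $q$ for $\gamma>0$.* We smooth a minimax distribution so that $Z$ concentrates. Let $M=\lceil n^{3\gamma/2}\rceil$. For a type $m$, put
$$h=(m_1,\dots,m_M),\qquad U=\sum_{a>M}m_a\log(a+1).$$
Regular variation gives $\nu(n)=n^{\gamma+o(1)}$. By (7), with exponents arbitrarily close to $1/\gamma$,
$$\mathbb EU\le n^{1-\frac32(1-\gamma)+o(1)}=o(\nu(n)),$$
where the last step uses $\gamma<1$.

Choose $Q$ with $\sup_{\Lambda_f}D(\mu^n\|Q)\le R_n+1$, and let $q_0$ be the law of $h$ under $Q$. Independently replace each coordinate of $h$, with probability $1/M$, by a uniform element of $\{0,\dots,n\}$. Call the resulting law $q_1$. Then $q_1\ge(1-1/M)^Mq_0\ge q_0/4$, and changing one coordinate changes $\log q_1$ by at most $\log(M(n+1))$. Define the sub-probability
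$$q(m)=e^{-1}q_1(h)\prod_{a>M:\,m_a>0}\omega(a)\omega(m_a).$$

By data processing, $\mathbb E[-\log q_0(h)]\le H(N)+R_n+1$. Moreover, $H(N)+\mathbb E\log|T_N|=nH(\mu)$. Lemma 4 therefore yields
$$\mathbb EZ\le R_n+\varepsilon V(n)+o(\nu(n)).\tag{11}$$

For concentration, put $\xi(j)=\log(j!\,e^j/j^j)$ and $\xi(0)=0$. Then $0\le\xi(j)\le\log(e\sqrt j)$ for $j\geq1$, and $\log|T_m|-\hat L(m)=\xi(n)-\sum_a\xi(m_a)$. Hence $Z=F(h)+O(1+U)$, where
$$F(h)=-\log q_1(h)+\xi(n)-\sum_{a\le M}\big(\xi(h_a)+c(h_a)\big).$$
Extend $F$ to all nonnegative integer vectors by capping each coordinate at $n$. Changing one coordinate changes $F$ by $O(\log n)$.

First let the counts be independent Poisson variables with means $n\mu(a)$, and let $\bar F$ be the mean of $F$ in this model. The bounded differences inequality [21] gives
$$\mathbb P\big(|F-\bar F|>\sqrt M\log^2n\big)\le e^{-\Omega(\log^2n)}.$$
The law of $N$ is obtained by conditioning on total count $n$, an event of probability at least $1/(e\sqrt n)$. A bound of the same form therefore holds for $N$.

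Since $|F-\bar F|=O(M\log n)$ always, we obtain
$$\mathbb E|Z-\mathbb EZ|\le2\,\mathbb E|Z-\bar F|=O(\sqrt M\log^2n+\mathbb EU)=o(\nu(n)).$$
Together with (11) and Lemma 3, this proves (10).

*6) Diagonalization.* Enumerate the prescribed envelopes. For the first $j$ of them, choose $\beta<1$ above all their indices and average their sub-probabilities $q$. Averaging raises each $Z$ by at most $\log j$.

We have $V(n)=O(R_n)$ with a constant independent of $\varepsilon$. By (9) and (10), we can choose $\varepsilon$, and then $n_j>n_{j-1}$, so that for $n\ge n_j$ the code satisfies (a), (b) and
$$n\log n\sup_{\Lambda_f}d_n\le(R_n-\Delta_n)_++R_n/j$$
for each of these envelopes. Use this code for $n_j\le n<n_{j+1}$.

The bound $\rho_n\le\Delta_n$ holds on $\mathcal P_H$ at every such length. Property (b) does not involve $j$, so (3) also holds for the combined scheme. This proves ii). ∎

## Appendix: Supporting Results

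### A. Proof of Lemma 3

Consider a prior on $\Lambda_f$ under which finitely many coordinates $\mu(a)$, $a\in J$, are independent and uniform on intervals of lengths $l_a$. We have $\mathbb E(\mu(a)-N_a/n)^2\le f(a)/n$. The Gaussian maximum-entropy bound, with $2\pi e<18$, gives
$$R_n\ge I(\mu;X^n)\ge\frac12\sum_{a\in J}\log\frac{n\,l_a^2}{18f(a)}.\tag{12}$$
In the other direction, the normalized maximum likelihood distribution shows that $R_n\le\log\Sigma_n$.

Suppose that the support has $k<\infty$ letters. Then $k\ge2$, and $f/\sum_af(a)$ is an interior point of $\Lambda_f$ in the simplex. Taking $J=\{1,\dots,k-1\}$ and small fixed $l_a$ gives $R_n\ge\frac{k-1}2\log n-O(1)$. The classical bound $\log\Sigma_n\le\frac{k-1}2\log n+O(1)$ [22] completes this case.

For infinite support, choose $k_0$ with $\sum_{a\le k_0}f(a)\ge1\ge\sum_{a>k_0}f(a)$. Draw $\mu(a)$ independently and uniformly from $[0,f(a)]$ for $a>k_0$. Spread the remaining mass over $a\le k_0$ in proportion to $f$. Then (12) gives
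$$R_n\ge\frac12\sum_{a>k_0}\log^+\frac{nf(a)}{18}.$$
This implies the lower bound in the displayed formula of the lemma, and $R_n/\log n\to\infty$. It also gives $R_n\ge\frac12(\nu(n/(18A))-k_0)\log A$ for every $A>1$. Hence $\nu(n)=O(R_n)$, and $\nu(n)=o(R_n)$ when $\gamma=0$.

For the upper bound we use the Poissonization argument of [6]. Let $P_\lambda$ be the Poisson law with mean $\lambda$. Since $\mu^n(T_m)=\prod_aP_{n\mu(a)}(m_a)/P_n(n)$,
$$\Sigma_n\le e\sqrt n\prod_a\sum_{j\ge0}\sup_{\lambda\le nf(a)}P_\lambda(j).$$
With $z=nf(a)$, the inner sum is at most $1+z$ if $z<1$. If $z\ge1$, it is at most $2+\sum_{1\le j\le z}(2\pi j)^{-1/2}\le3\sqrt z$. By (6),
$$\log\Sigma_n\le\tfrac12\sum_a\log^+(nf(a))+O(\nu(n)+\log n).$$
The remaining claims follow. ∎

### B. Proof of Lemma 4

*1) The Poisson bias.* For $Y\sim P_\lambda$, put
$$b(\lambda)=\mathbb E[Y\log Y]-\lambda\log\lambda=\lambda\,\mathbb E\log\frac{Y+1}\lambda.$$
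This function is continuous, and $\lambda\log(1/\lambda)\le b(\lambda)\le\lambda\log(1+1/\lambda)$.

It tends to $b_\infty=\frac12\log e$ as $\lambda\to\infty$. Indeed, $Y\ln(Y/\lambda)-Y+\lambda$ converges in law to half the square of a standard normal variable. It lies between $0$ and $(Y-\lambda)^2/\lambda$, so it is uniformly integrable for $\lambda\ge1$.

Let $g(\lambda)=\min\{b(\lambda),A\lambda\}$. The functions $g$ and $b$ differ only where $\log(1+1/\lambda)>A$. Since $\beta<1$, a large $A$ gives $0\le b-g\le\varepsilon w/3$. Near zero $g(\lambda)=A\lambda$, so $g(\lambda)/(1-e^{-\lambda})-b_\infty$ extends to a continuous function on $[0,\infty)$ that vanishes at infinity.

*2) One-sided approximation.* The functions $P_\lambda(j)/(1-e^{-\lambda})$, $j\ge1$, span a uniformly dense subspace of the continuous functions on $[0,\infty)$ that vanish at infinity. To see this, let a finite signed measure $\zeta$ annihilate them. The Laplace transform of $\frac\lambda{1-e^{-\lambda}}\zeta(d\lambda)$ is analytic in the right half-plane, and it vanishes at $1$ with all its derivatives. Thus $\zeta=0$, and density follows from the Hahn–Banach and Riesz theorems.

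Choose a finitely supported sequence $(c_j)$ with
$$\sup_{\lambda>0}\Big|\frac{g(\lambda)-\sum_{j\ge1}c_jP_\lambda(j)}{1-e^{-\lambda}}-b_\infty\Big|\le\frac\varepsilon3.$$
Set $c(0)=0$ and $c(j)=c_j+b_\infty-\varepsilon/3$ for $j\ge1$. Since $1-e^{-\lambda}\le w(\lambda)$,
$$0\le b(\lambda)-\mathbb E\,c(Y)\le\varepsilon w(\lambda)\quad\text{for all }\lambda\ge0.\tag{13}$$

*3) Return to binomial counts.* Let $\varphi(j)=j\log j-c(j)$ and $\lambda_a=n\mu(a)$. Then
$$nH(\mu)-\mathbb EL(N)=\sum_a\big(\mathbb E\varphi(N_a)-\lambda_a\log\lambda_a\big).\tag{14}$$
Because $c$ is eventually constant, there is a $C_0$ with $|\varphi(j+2)-2\varphi(j+1)+\varphi(j)|\le C_0/(j+1)$ for all $j\ge0$. For integers $j,y\ge0$, it follows that
$$\big|\varphi(j+y)-\varphi(j)-y\big(\varphi(j+1)-\varphi(j)\big)\big|\le\binom y2\frac{C_0}{j+1}.$$

Let $p=\mu(a)>0$. Following Lindeberg's method, replace the $n$ Bernoulli summands of $N_a$ by independent Poisson variables of mean $p$, one at a time. At each step, the sum $S$ of the other $n-1$ variables satisfies
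$$\mathbb E\frac1{S+1}=\int_0^1\mathbb Ez^S\,dz\le\int_0^1e^{-(n-1)p(1-z)}dz\le\frac1{(n-1)p}.$$
The mean of $\binom y2$ is $0$ under the Bernoulli law and $p^2/2$ under the Poisson law. The total change in $\mathbb E\varphi$ is therefore at most $nC_0p/(2(n-1))\le C_0p$.

Summing over $a$ shows that the replacement changes (14) by at most $C_0$. Applying (13) to each term proves the lemma. ∎
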